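\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Lipschitz Teams with an Arbitrary Symmetry Group: Exchangeable Subteams and a Gap between Sublogarithmic and Linear Worst-Case Information Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

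\begin{abstract}
\noindent Mean-field theory deduces decentralization from symmetry: if the agents of a large team are exchangeable within a few clusters, each can act nearly optimally on its own state. We determine what an arbitrary permutation group $G$ of the $N$ agents implies for the number of teammates an agent must observe. We consider discrete-time teams with finite state and action alphabets, conditionally independent transitions and $G$-invariant Lipschitz primitives, under finite horizon or discounted cost. Performance is the worst-case loss relative to centralized control. For a sequence of groups there are only two possibilities. If, for every alphabet, the groups have $e^{o(N)}$ orbits on joint states, then all but $o(N)$ agents lie in subteams of size $o(\log N)$ which are exchangeable within clusters. Independent, cluster-symmetric policies under which each subteam sees only itself are then asymptotically optimal. Otherwise, for some fixed large alphabet and along a subsequence, agents must observe $\Omega(N)$ teammates, even if they choose them adaptively and hear $N$ bits from a fully informed coordinator. Below the logarithm, the number of observations needed is the size of the exchangeable subteams, up to constant factors and changes of accuracy and alphabet which do not depend on $G$ or $N$. The dichotomy extends to infinite compact state and action spaces when $o(N)$ bits of mean-field sharing are allowed.
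\end{abstract}

\section{Introduction}
A stochastic team is a collection of agents who minimize a common cost. When the team is large, it matters which information an agent can do without. Mean-field theory gives an answer that rests on symmetry. If the model is unchanged when agents are relabelled, the joint state can be replaced by an empirical measure, and optimal decisions can be approximated by independent local ones. Two savings arise together: the dynamic program becomes small, and the agents need to see very little.

For fully exchangeable teams, results of this kind appear in \cite{Bau,SSY}. Braun, Sanjari, Saldi, Blohm and Y\"uksel \cite{BSSBY} weaken exchangeability to invariance under a subgroup, the permutations preserving each of finitely many clusters. They show that cluster-symmetric, decentralized policies are asymptotically optimal among all centralized ones. Approximation rates for multi-class models under Lipschitz policies are given in \cite{Mon}. The general question raised in \cite{BSSBY} is how the information needed for asymptotic optimality depends on the structure of the population.

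Beyond clusters, the available answers use the form of the interaction. Jackson and Lacker \cite{JL} bound the loss of distributed controls for convex costs with small cross derivatives. Mekkaoui and Pham \cite{MP} study a non-exchangeable mean-field limit, and Qu, Wierman and Li \cite{QWL} exploit the decay of influence along a graph. General symmetry groups have been used to reduce Markov decision processes to their orbits \cite{ZB} and to define agent types \cite{WL}. These works do not determine what a given group implies for the information structure (IS). Yet populations arranged on lattices, in arrays, in hierarchies, or in small crews have many symmetries without being cluster-exchangeable.

In this paper we answer this question for every permutation group, in the worst case over invariant Lipschitz teams. We let each agent read $R$ states, chosen adaptively and with no restriction on how the agents' views overlap. We show that symmetry makes such policies nearly optimal for only one reason: the population consists of \emph{subteams} of size $O(R)$ which are cluster-exchangeable as units. Thus the structure assumed in \cite{BSSBY}, with subteams in place of agents, is necessary as well as sufficient. We also find a gap. If $o(N)$ observations per agent suffice for all alphabets, then $o(\log N)$ suffice. This happens exactly when the orbit-reduced dynamic program has subexponential size for all alphabets, so the two savings of mean-field theory are equivalent.

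The main tool is a comparison of an arbitrary permutation group with iterated wreath products of alternating groups. The closest earlier result is due to Babai and Pyber \cite{BP}: a group with subexponentially many orbits on subsets has large alternating composition factors. We need these factors to occur as subgroups which move small subteams and cover almost all agents. Our lifting of alternating groups is a version of the splitting argument of Babai, Luks and Seress \cite{BLS}, and uses the classical commutator trick of Jordan and Bochert. Related descriptions of infinite groups with slow orbit growth appear in \cite{Bod,FT}. Our lower bounds use a Shannon-type counting argument, in a model resembling Valiant's common bits model \cite{Val}.

Section 2 presents the model. Section 3 constructs nearly optimal policies from exchangeable subteams, and Section 4 proves the converse. Section 5 draws the asymptotic consequences. Our contributions, under Assumption \ref{ass}, are the following.
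\begin{enumerate}[1.]
\item Theorem \ref{suff} shows that exchangeable subteams admit nearly optimal, independent, cluster-symmetric policies with no communication between subteams, provided each cluster has many more subteams than patterns. The subteams may have unbounded and widely differing sizes.
\item Theorems \ref{gap} and \ref{scale} show that a group without such subteams leaves invariant a team, on a large alphabet independent of $N$, for which local policies fail. Theorem \ref{main}, the main result, combines the two directions at every scale $1\le R\le N$.
\item Corollary \ref{equiv} gives the gap between $o(\log N)$ and $\Omega(N)$ and the equivalence with subexponential dynamic programming, with all finite alphabets considered together. Corollary \ref{compact} gives the same gap for any one pair of infinite compact spaces under mean-field sharing.
\end{enumerate}

\section{Team Models with a Symmetry Group}
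\subsection{Invariant Teams $\mf{G}(G,\mf p)$}
Write $[n]=\{1,\dots,n\}$. Logarithms are natural. The agents are indexed by $[N]$, $N\ge2$, and have finite state and action spaces $\X$ and $\U$. A \emph{configuration} is an array $z=(x,u)\in(\X\times\U)^N$. For two arrays, $d(z,z')$ is the number of agents at which they differ. Permutations act by $(\sigma z)^{\sigma(i)}=z^i$.

The initial states $x_0^i\sim\nu_i$ are independent. Given the past up to $z_t=(x_t,u_t)$, the next states are independent with $x^i_{t+1}\sim\mc T_i(\cdot|z_t)$. The cost of a policy is
\[
J(\pi)=\E^\pi\Big[\sum_{t<T}\beta^tc(z_t)\Big],
\]
where $1\le T\le\infty$ and $0<\beta\le1$, with $\beta<1$ if $T=\infty$. Let $J^*$ be the infimum over all centralized policies. The \emph{loss} of $\pi$ is $J(\pi)-J^*$.

\begin{assumption}\label{ass}
For a group $G\le\Sym([N])$ and parameters $\mf p=(k,T,\beta,L)$ with $k\ge2$:
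\begin{enumerate}[(i)]
\item $|\X|,|\U|\le k$ and $0\le c\le1$.
\item For all $\sigma\in G$: $c(\sigma z)=c(z)$, $\mc T_{\sigma(i)}(\cdot|\sigma z)=\mc T_i(\cdot|z)$ and $\nu_{\sigma(i)}=\nu_i$.
\item $|c(z)-c(z')|\le d(z,z')/N$ and $\sum_i\|\mc T_i(\cdot|z)-\mc T_i(\cdot|z')\|_{\rm TV}\le L\,d(z,z')$.
\end{enumerate}
\end{assumption}

Denote this class of teams by $\mf G(G,\mf p)$. After rescaling the cost, it contains the model of \cite{BSSBY} whenever that model has finite spaces and is Lipschitz in the cluster empirical measures. The group is then that of the cluster permutations.

For $T<\infty$ put $V_T=0$, $Q_t(z)=c(z)+\beta\E[V_{t+1}(x_{t+1})|z_t=z]$ and $V_t(x)=\min_uQ_t(x,u)$. Backward induction, with the next states coupled agent by agent, shows that $Q_t$ and $V_t$ are $G$-invariant and $(\Lambda/N)$-Lipschitz, where $\Lambda=\sum_{s<T}L^s$. By telescoping, every policy satisfies
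\begin{equation}\label{loss}
J(\pi)-J^*=\sum_{t<T}\beta^t\,\E^\pi[Q_t(z_t)-V_t(x_t)].
\end{equation}
For a group $H$ on a finite set $\Omega$, let $q_k(H)$ be its number of orbits on $[k]^\Omega$. The dynamic program reduced by symmetry has $q_{|\X|}(G)$ states.

\subsection{Local Information Structures and Subteam-Exchangeability}
\begin{definition}[Local Policies]
A policy is \emph{$R$-local} if at each time each agent reads at most $R$ of the current states, its own included. Which state it reads next, and the action it takes, may depend on all it has read before and on a common random seed. A policy is \emph{$R$-local with $b$ bits} if, in addition, at each time a coordinator who sees everything first broadcasts one of at most $2^b$ messages.
\end{definition}

For $H\le\Sym(\Omega)$, the wreath product $H\wr\Alt(m)$ acts on $\Omega\times[m]$. It is generated by the even permutations of the second coordinate and by a separate copy of $H$ on each $\Omega\times\{a\}$. A group given on a subset is always understood to fix all other points.

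\begin{definition}[Subteam-Exchangeability]\label{sub}
A \emph{subteam structure} for $G$ consists of disjoint sets $\mc C_j\subset[N]$, identifications $\mc C_j=[r_j]\times[m_j]$, and groups $H_j\le\Sym([r_j])$ such that $H_j\wr\Alt(m_j)\le G$ for each $j$. The sets $\mc C_j$ are the \emph{clusters}, the sets $[r_j]\times\{a\}$ are the \emph{subteams}, and $\max_jr_j$ is the \emph{size} of the structure. Let $F$ be the set of agents in no cluster. For $k\ge2$ and $0<\eps<1$, the structure is \emph{$(k,\eps)$-exchangeable} if
\[
|F|\le\eps N\qquad\text{and}\qquad q_k(H_j)\le\eps m_j\quad\text{for all }j.
\]
\end{definition}

The last condition says that a cluster has many more subteams than there are patterns for one subteam, up to its internal symmetry $H_j$. It holds if $k^{r_j}\le\eps m_j$. Cluster-exchangeability with large clusters is the case $r_j=1$.

\begin{definition}
A policy is \emph{cluster-symmetric} (C-Sym) for a subteam structure if the agents of $F$ play a fixed action and, at time $t$, each subteam of $\mc C_j$ draws its actions from a kernel $\pi_t^j\in\mc P(\U^{r_j}|\X^{r_j})$ evaluated at its own current states. The draws are independent across subteams and times.
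\end{definition}
A C-Sym policy for a structure of size at most $R$ is $R$-local.

\section{Near Optimality of C-Sym Policies for $\mf G(G,\mf p)$}
\subsection{Empirical Measures of Subteams}
Fix a subteam structure and suppose $|\X|,|\U|\le k$. The \emph{type} of a subteam of $\mc C_j$ in a configuration $z$ is the $H_j$-orbit of its pattern in $(\X\times\U)^{r_j}$. Let $n_j(z)$ be the vector counting the subteams of each type, and define $n_j(x)$ likewise for states. These vectors have dimension at most $q_j:=q_{k^2}(H_j)$. Since the type of $z$ determines the type of $x$, we have $\|n_j(x)-n_j(x')\|_1\le\|n_j(z)-n_j(z')\|_1$.

\begin{lemma}\label{align}
Suppose $q_j<m_j$. For any $z,z'$ there is $w\in H_j\wr\Alt(m_j)$ such that $wz$ and $z'$ differ on at most $\frac12\|n_j(z)-n_j(z')\|_1$ subteams of $\mc C_j$. The same holds for states.
\end{lemma}
\noindent\textbf{Proof.} By changing that many subteams of $z'$ we obtain $z''$ with $n_j(z'')=n_j(z)$. Some element of $H_j\wr\Sym(m_j)$ carries $z$ to $z''$ on $\mc C_j$. Two subteams of $z$ have the same type, so $z$ is fixed by an element which transposes them. Composing with it if necessary corrects the parity.\hfill$\qed$\medskip

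Given a reference configuration $\bar z=(\bar x,\bar u)$, define the \emph{copy rule} as follows. A subteam of $\mc C_j$ picks, uniformly at random, a subteam of $\mc C_j$ whose type in $\bar x$ equals its own state type. It takes an $h\in H_j$ carrying the picked state pattern to its own, and plays the image under $h$ of the picked action pattern. If there is no subteam to pick, it plays a fixed action. This rule is C-Sym.

\begin{lemma}\label{copy}
If $u$ is drawn from the copy rule at the joint state $x$, then
\[
\E\|n_j(x,u)-n_j(\bar z)\|_1\le\|n_j(x)-n_j(\bar x)\|_1+\sqrt{q_jm_j}.
\]
\end{lemma}
\noindent\textbf{Proof.} A subteam acquires the state-action type of the subteam it picks. Summing over state types gives $\|\E n_j(x,u)-n_j(\bar z)\|_1=\|n_j(x)-n_j(\bar x)\|_1$. The vector $n_j(x,u)$ is a sum of $m_j$ independent unit vectors, so the variances of its entries sum to at most $m_j$. The Cauchy--Schwarz inequality finishes the proof.\hfill$\qed$

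\subsection{Policies without Communication between Subteams}
We now choose the reference configurations in advance. The difficulty is that an error at one agent can alter the actions of its whole subteam. Fluctuations which are harmless for small subteams could therefore be amplified without bound by large ones. We handle this by treating each subteam size separately.

\begin{theorem}[Sufficiency of Exchangeable Subteams]\label{suff}
For every $\mf p=(k,T,\beta,L)$ and $\eps>0$ there are $k'$ and $\eps'$ with the following property. If $G$ has a $(k',\eps')$-exchangeable subteam structure, then every team in $\mf G(G,\mf p)$ has a C-Sym policy for that structure with loss at most $\eps$.
\end{theorem}
\noindent\textbf{Proof.} Truncating an infinite horizon at $T'$ changes costs by at most $\beta^{T'}/(1-\beta)$, so we may assume $T<\infty$. Below, $C$ denotes constants depending only on $T$ and $L$. Put
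\[
b_t=(T-t)(T+1)\quad(-1\le t<T),\qquad B=2b_{-1},\qquad k'=k^{2(B+1)}.
\]
We show that the loss is at most $C\sqrt{\eps'}$. Every group $H$ on $r$ points satisfies $q_2(H)>r$ and $q_{ab}(H)\ge q_a(H)q_b(H)$. Hence
\begin{equation}\label{types}
q_jr_j^B\le q_j^{B+1}\le q_{k'}(H_j)\le\eps'm_j.
\end{equation}
Define $D_b(z,z')=N^{-1}\sum_jr_j^b\|n_j(z)-n_j(z')\|_1$, and likewise for states. We construct deterministic $\bar z_t=(\bar x_t,\bar u_t)$ such that, when the copy rule for $\bar z_t$ is used at each time $t$,
\begin{equation}\label{claim}
Q_t(\bar z_t)=V_t(\bar x_t)\qquad\text{and}\qquad\E D_{b_t}(z_t,\bar z_t)\le C\sqrt{\eps'}.
\end{equation}
This suffices. Indeed, $b_t\ge1$, so Lemma \ref{align}, invariance and the Lipschitz bounds give
\[
Q_t(z_t)-V_t(x_t)\le2\Lambda\big(D_{b_t}(z_t,\bar z_t)+|F|/N\big),
\]
and we conclude by (\ref{loss}).

Suppose $\bar z_0,\dots,\bar z_{t-1}$ have been chosen, so that the law of $x_t$ is determined. Fix an integer $r\ge1$. Call an agent \emph{live} if it is in $F$ or in a cluster with $r_j\le r$, and regard each agent of $F$ as a subteam. Consider an auxiliary system of the live agents only. It has the same initial states and decision rules, but its kernels at time $s$ are evaluated with all other coordinates set equal to those of $\bar z_s$. Write $x^{(r)}_s$ for its states.

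\smallskip\noindent\emph{Step 1: the auxiliary system is close to the true one.} Couple the next states maximally, agent by agent, and let a subteam take the same actions in both systems whenever its states agree. Let $e_s$ be the expected number of live agents whose states differ at time $s$. Then $e_0=0$, and on average at most $re_s$ live state-action pairs differ.

By Lemma \ref{align}, some $w\in G$ fixing all live agents makes $wz_s$ differ from $\bar z_s$ on at most
\[
\sum_{j:r_j>r}r_j\|n_j(z_s)-n_j(\bar z_s)\|_1\le Nr^{1-b_s}D_{b_s}(z_s,\bar z_s)
\]
of the other agents. For live $i$ we have $\mc T_i(\cdot|z_s)=\mc T_i(\cdot|wz_s)$. Thus $e_{s+1}\le L(re_s+CN\sqrt{\eps'}r^{1-b_s})$ for $s<t$. Since $b_s$ is decreasing,
\begin{equation}\label{close}
e_t\le CN\sqrt{\eps'}\,r^{t-b_{t-1}}.
\end{equation}

\noindent\emph{Step 2: the auxiliary system concentrates.} Let $Y$ be the concatenation of the vectors $n_j(x_t^{(r)})$ with $r_j=r$. By (\ref{types}), its dimension is at most $\eps'r^{-B}N$. Reveal the patterns of the live subteams one at a time, first at time $0$, then at time $1$, and so on up to the states at time $t$. Given the earlier times, the patterns at time $s$ are independent.

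If one pattern at time $s$ is changed, the coupling of Step 1 shows that on average at most $(Lr)^{t-s}$ subteams differ at time $t$. So each of the at most $(t+1)N$ increments of the Doob martingale of $Y$ has $\ell^1$ norm, and hence Euclidean norm, at most $Cr^t$. Orthogonality of the increments gives $\E\|Y-\E Y\|_2^2\le CNr^{2t}$, and so
\begin{equation}\label{conc}
\E\|Y-\E Y\|_1\le CN\sqrt{\eps'}\,r^{t-B/2}.
\end{equation}

\noindent\emph{Step 3: choice of $\bar z_t$.} Put $a_j=\E n_j(x_t^{(r_j)})$. We have $B/2\ge b_{t-1}$ and $b_t+t-b_{t-1}\le-2$. Summing (\ref{close}) and (\ref{conc}) over $r$ with weights $r^{b_t}$ gives
\[
\frac1N\sum_jr_j^{b_t}\,\E\|n_j(x_t)-a_j\|_1\le C\sqrt{\eps'}\sum_{r\ge1}r^{-2}.
\]
An independent copy $x'$ of $x_t$ therefore satisfies $\E D_{b_t}(x_t,x')\le C\sqrt{\eps'}$. Fix a value $\bar x_t$ of $x'$ which attains this bound, and let $\bar u_t$ minimize $Q_t(\bar x_t,\cdot)$. By Lemma \ref{copy} and (\ref{types}), passing from states to configurations adds at most $N^{-1}\sum_jr_j^{b_t}\sqrt{q_jm_j}\le\sqrt{\eps'}$. This proves (\ref{claim}).\hfill$\qed$

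\section{Arbitrary Groups and Necessity of Exchangeable Subteams}
We now prove the converse. We first locate subteams inside an arbitrary group. We then use the agents left outside these subteams to build an invariant cost which local policies cannot minimize.

\subsection{Nested Groups}
\begin{definition}[Nested Groups]
A group $W$ on a finite set $\Omega$ is \emph{nested} if, recursively,
\[
\Omega=D\sqcup\bigsqcup_j\big(\Omega_j\times[m_j]\big),\qquad W=E\times\prod_j\big(W_j\wr\Alt(m_j)\big).
\]
Here $E$ is any group on $D$, each $W_j$ is nested on $\Omega_j\ne\emptyset$, and $m_j\ge9$. The set $D$ and the product may be empty.

The \emph{columns} of $W$ are $\Omega$ itself and the columns of each copy $\Omega_j\times\{a\}$ of each $W_j$. We call $D$ the \emph{core} of the column $\Omega$ and $E$ its \emph{core group}, and use the same terms at every level. The group has \emph{scale} $S$ if, at every level, $m_j>4S$ and the orbits of the core groups have at most $4S^2$ points. Finally, $W^\circ$ is obtained by replacing each core group by its largest perfect subgroup.
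\end{definition}

The cores partition $\Omega$. The columns form a rooted tree in which each internal vertex has at least two children. The group $W^\circ$ is perfect, since it is generated by perfect subgroups.

\begin{theorem}\label{nested}
There is an absolute constant $\kappa$ with the following property. For every $S\ge2$ and every permutation group $G$ on $n$ points, there is a nested group $W$ of scale $S$ on the same points with
\[
W^\circ\le G\qquad\text{and}\qquad\log[G:G\cap W]\le\kappa nS^{-1/3}.
\]
\end{theorem}
\noindent\textbf{Proof.} See Appendix A.\hfill$\qed$

\begin{proposition}\label{prune}
For all $k\ge2$, $0<\eps<1$ and $A>0$ there is $C_1\ge1$ with the following property. Let $R>0$, and let $E$ be a group on $n$ points whose orbits have at most $e^{AR}$ points. Then $E$ has a perfect subgroup $\prod_jH_j\wr\Alt(m_j)$ of index at most $C_1^n$, whose factors act on disjoint sets $[r_j]\times[m_j]$ and satisfy $r_j\le R$ and $q_k(H_j)\le\eps m_j$.
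\end{proposition}
\noindent\textbf{Proof.} Apply Theorem \ref{nested} with $S=2$, and replace every core group by the trivial group. The orbits of the core groups have at most $16$ points, so the result is a subgroup of $E$ of index at most $(16e^\kappa)^n$. To \emph{dissolve} a top-level factor $W_j\wr\Alt(m_j)$ is to replace it by $W_j^{m_j}$. This divides the order by $m_j!/2$. The group remains nested with trivial core groups, and so remains perfect.

First, repeatedly dissolve factors with $|\Omega_j|>R$. Such a step adds at most $m_j\log m_j$ to the logarithm of the index, which is at most $(\log m_j)/R$ for each point of $\Omega_j\times[m_j]$. For a given point, the product of the $m_j$ over the dissolved factors containing it is at most the size of its orbit. These steps therefore multiply the index by at most $e^{An}$.

Second, repeatedly dissolve factors with $q:=q_k(W_j)>\eps m_j$. For such a factor, writing $m=m_j$,
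\[
\frac{m!}2\,q_k\big(W_j\wr\Alt(m)\big)\le m!\binom{q+m-1}{m}\le(q+m)^m\le(2/\eps)^m\,q_k(W_j^m).
\]
Both the order and $q_k$ are multiplicative over direct factors on disjoint sets. So the step divides their product by at most $(2/\eps)^m$. The sum of $m$ over all steps is at most the number of columns, hence at most $2n$. As $1\le q_k\le k^n$ throughout, these steps multiply the index by at most $(4k/\eps^2)^n$. The surviving top-level factors have the required properties.\hfill$\qed$\medskip

The proposition does not bound the number of points fixed by the subgroup. We show next that many fixed points force a loss.

\subsection{Costs which Local Policies Cannot Minimize}
Let $\X=\U=[K]$. A \emph{penalty} on a set of agents is a function $f\ge0$ of their configuration with $|f(z)-f(z')|\le d(z,z')$ and $\min_uf(x,u)=0$ for every $x$. Minima of penalties are penalties, and so are sums of penalties on disjoint sets.

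A $G$-invariant penalty $f$ on $[N]$ defines a \emph{test team}: the states are independent and uniform at all times, and $c=f/N$. It lies in $\mf G(G,(K,T,\beta,L))$ for all $T,\beta,L$, and $J^*=0$. The loss of any policy is therefore at least $\E f(z_0)/N$.

A \emph{rule of depth $h$} is a map $\gamma:[K]^N\to[K]^N$ each of whose coordinates is computed by a decision tree reading at most $h$ states. Given the seed and the message, an $h$-local policy uses such a rule at time $0$. In this subsection $x$ is uniform.

\begin{lemma}\label{hard}
There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$. Let $E$ be a group on $D\subset[N]$, and suppose some tuple of $n\ge1$ distinct agents of $D$ has at most $M$ images under $E$. Then there is an $E$-invariant penalty $f$ on $D$ such that every rule $\gamma$ of depth $n/2$ satisfies
\[
P\big(f(x,\gamma(x))\le n/10\big)\le MK^{-n/5}.
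\]
\end{lemma}
\noindent\textbf{Proof.} First suppose that the tuple is the whole population and $E$ is trivial. Choose $\Gamma:[K]^n\to[K]^n$ uniformly at random, and let $f_\Gamma$ be the distance to its graph. A ball of radius $n/10$ in $[K]^n$ has at most $2^nK^{n/10}\le K^{n/5}$ points.

Fix $\gamma$. Call $y\in[K]^n$ \emph{bad} if some $x$ satisfies $d(x,y)\le n/10$ and $d(\gamma(x),\Gamma(y))\le n/10$. These events are independent over $y$, and each has probability at most $K^{2n/5-n}$. Put $a=K^{3n/5}$. By Chernoff's bound, the probability of $a$ or more bad points is at most $(eK^{-n/5})^a\le e^{-a}$.

A decision tree of depth $\lfloor n/2\rfloor$ has at most $2K^{n/2}$ nodes. So the logarithm of the number of rules is at most $2nK^{n/2}\log(nK)$, which is less than $a$ for all $n\ge1$ if $K_0$ is large. Hence some $\Gamma$ has fewer than $a$ bad points for every rule. Any $x$ with $f_\Gamma(x,\gamma(x))\le n/10$ lies within $n/10$ of a bad point, so there are at most $K^{4n/5}$ such $x$.

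In general, let $f$ be the minimum, over the images of the tuple, of $f_\Gamma$ applied to that image. For each image, condition on the states outside it and use the case just proved. A union bound finishes the proof.\hfill$\qed$\medskip

The next lemma lets us enlarge the symmetry group of a penalty.

\begin{lemma}\label{transfer}
Let $f$ be a penalty on $[N]$ with $\E f(x,\gamma(x))\ge a$ for every rule of depth $h$. Let $f^*$ be the minimum of $M$ functions of the form $f\circ\sigma$, $\sigma\in\Sym([N])$. Then, for every $\theta>0$ and every rule of depth $h$,
\[
\E f^*(x,\gamma(x))\ge a-\theta N-(1+K^h/\theta)\sqrt{N\log M}.
\]
\end{lemma}
\noindent\textbf{Proof.} Each tree of $\gamma$ mentions at most $K^h$ coordinates. So at most $\theta N$ coordinates are mentioned by more than $K^h/\theta$ trees. Fix values $\xi$ for these coordinates, and let $x^\xi$ be $x$ with those values substituted.

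The map $x\mapsto\gamma(x^\xi)$ is a rule of depth $h$, and relabelling the agents preserves depth. Since $d(x,x^\xi)\le\theta N$, each variable $(f\circ\sigma)(x^\xi,\gamma(x^\xi))$ has mean at least $a-\theta N$. Changing one coordinate of $x$ changes it by at most $1+K^h/\theta$. The bounded differences inequality and the sub-Gaussian maximal inequality \cite{BLM} give the stated bound for $\E f^*(x^\xi,\gamma(x^\xi))$. Now average over $\xi$.\hfill$\qed$

\subsection{Necessity of Exchangeable Subteams: Part I}
\begin{theorem}[Logarithmic or Linear]\label{gap}
For all $k\ge2$ and $0<\eps<1$ there is $K$ such that every $G\le\Sym([N])$ satisfies at least one of the following.
\begin{enumerate}[(i)]
\item $G$ has a $(k,\eps)$-exchangeable subteam structure of size at most $\eps\log N$.
\item $q_K(G)\ge2^N$, and there is a $G$-invariant test team on $[K]$ in which every $(\eps N/2)$-local policy with $N$ bits has loss at least $\eps/20$.
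\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} Apply Proposition \ref{prune} to $G$ with $R=\eps\log N$ and $A=1/\eps$. Let $n$ be the number of agents outside the factors of the resulting subgroup $W$. If $n\le\eps N$, then (i) holds.

Suppose $n>\eps N$, and take $K\ge K_0$ with $K^{\eps/5}\ge4C_1$. Since $W$ fixes these $n$ agents,
\[
q_K(G)\ge\frac{q_K(W)}{[G:W]}\ge K^nC_1^{-N}\ge2^N.
\]
Moreover, a tuple listing them has at most $C_1^N$ images under $G$. Take $f$ from Lemma \ref{hard}. Condition on the seed and take a union bound over the $2^N$ messages. This gives
\[
P(f(z_0)\le n/10)\le2^NC_1^NK^{-n/5}\le1/2,
\]
so $\E f(z_0)/N\ge\eps/20$.\hfill$\qed$

\subsection{Necessity of Exchangeable Subteams: Part II}
Below the logarithm, Proposition \ref{prune} cannot be applied to $G$ itself, because its orbits may be too large. We apply it to the cores of a nested group of large scale.

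\begin{theorem}\label{scale}
For all $k\ge2$ and $0<\eps<1$ there are $K$ and $\delta>0$ such that, for every $G\le\Sym([N])$ and $1\le R\le N$, at least one of the following holds.
\begin{enumerate}[(i)]
\item $G$ has a $(k,\eps)$-exchangeable subteam structure of size at most $R$.
\item There is a $G$-invariant test team on $[K]$ in which every $\delta R$-local policy has loss at least $\delta$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} Put $\eta=\eps/4$ and $\theta=\eta/80$. Choose $A=A(k,\eps)$ so large that, for all $R\ge1$, the number $S=e^{AR}$ satisfies
\begin{equation}\label{S}
S\ge2R,\qquad k^R\le\eps S,\qquad(1+e^R/\theta)\sqrt{\kappa S^{-1/3}}\le\theta.
\end{equation}
Take $W$ from Theorem \ref{nested}. Call a column \emph{big} if it is $[N]$ or has more than $R$ points. The big columns form a tree whose leaves are disjoint and have at least $R$ points, and whose internal vertices have at least two children. So there are at most $2N/R$ of them.

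A column which is not big contains no further column, since every $m_j$ exceeds $R$. It is one of $m>4S$ columns, each of $r\le R$ points, which are permuted by a group $\Alt(m)\le W^\circ\le G$. We make these columns the subteams of a cluster, with trivial internal group. By (\ref{S}), $k^r\le\eps m$.

All other agents lie in the cores $D$ of big columns. The orbits of a core group $E$ have at most $4S^2\le e^{(2A+2)R}$ points. Apply Proposition \ref{prune} to $E$, making the same choice on all copies of a core, and let $C_1=C_1(k,\eps)$ be its constant. The subgroup obtained is perfect, so it lies in $W^\circ\le G$. Its factors supply further clusters. We now have a subteam structure for $G$ of size at most $R$, with $q_k(H_j)\le\eps m_j$ for all $j$.

Let $n_D$ be the number of agents of $D$ in no cluster. Call $D$ \emph{rigid} if $n_D\ge\eta\max(|D|,R)$. The other cores contribute at most $\eta N+\eta R(2N/R)=3\eta N$ to $\sum_Dn_D$. If (i) fails, it follows that
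\[
\sum_{D\text{ rigid}}n_D>\eta N.
\]
Choose $K\ge K_0$ with $C_1^{1/\eta}K^{-1/5}\le1/2$, and put $\delta=\min(\eta/40,1/\log K)$. In a rigid core, a tuple listing the $n_D$ remaining agents has at most $C_1^{|D|}\le C_1^{n_D/\eta}$ images under $E$. Also $\delta R\le n_D/2$. Lemma \ref{hard} gives an $E$-invariant penalty $f_D$ with $\E f_D(x,\gamma(x))\ge n_D/20$ for every rule of depth $\delta R$.

Use the same $f_D$ on all copies of a core, and let $f$ be the sum over the rigid cores. Then $f$ is a $W$-invariant penalty whose mean under every such rule is at least $\eta N/20$. The penalty $f^*=\min_{\sigma\in G}f\circ\sigma$ is $G$-invariant, and it is the minimum of at most $[G:G\cap W]$ distinct functions. Since $K^{\delta R}\le e^R$, Lemma \ref{transfer} and (\ref{S}) give
\[
\E f^*(x,\gamma(x))\ge\eta N/20-2\theta N=\eta N/40\ge\delta N.
\]
Thus (ii) holds.\hfill$\qed$\medskip

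We can now state the main result. If symmetry guarantees that local policies of any form are nearly optimal, then it guarantees the same for C-Sym policies on disjoint subteams of comparable or smaller size.

\begin{theorem}[Structure of Sufficient Information]\label{main}
For every $\mf p$ and $\eps>0$ there are $K$ and $\delta>0$ such that the following holds for all $N$, all $G\le\Sym([N])$ and all $1\le R\le N$. Suppose every $G$-invariant test team with at most $K$ letters has a $\delta R$-local policy with loss less than $\delta$. Then $G$ has a subteam structure of size at most
\[
\min(R,\eps\log N),
\]
covering all but $\eps N$ agents, for which every team in $\mf G(G,\mf p)$ has a C-Sym policy with loss at most $\eps$.
\end{theorem}
\noindent\textbf{Proof.} Take $k'$ and $\eps'\le\eps$ from Theorem \ref{suff}. Let $K$ be the larger of the alphabet sizes given by Theorems \ref{gap} and \ref{scale} for $(k',\eps')$. Let $\delta$ be the smaller of $\eps'/20$ and the constant of Theorem \ref{scale}. The hypothesis excludes alternative (ii) of both theorems. Of the two structures obtained, take the one of smaller size and apply Theorem \ref{suff}.\hfill$\qed$

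\section{Equivalence with Subexponential Dynamic Programming, and Extension to Compact Spaces}
Let $G_N\le\Sym([N])$ be given for infinitely many $N$. Call a class of policies \emph{asymptotically optimal for $\mf p$} if the least loss in the class tends to $0$, uniformly over the teams in $\mf G(G_N,\mf p)$.

\begin{corollary}\label{equiv}
The following are equivalent.
\begin{enumerate}[(a)]
\item For every $\mf p$ there is $R_N=o(N)$ such that $R_N$-local policies with $N$ bits are asymptotically optimal for $\mf p$.
\item $q_k(G_N)=e^{o(N)}$ for every $k$.
\item For all $k$ and $\eps$, the group $G_N$ has a $(k,\eps)$-exchangeable subteam structure when $N$ is large.
\item There are subteam structures of size $o(\log N)$, covering all but $o(N)$ agents, whose C-Sym policies are asymptotically optimal for every $\mf p$.
\end{enumerate}
If these fail, there are $K$ and $\delta>0$ such that, for infinitely many $N$, some $G_N$-invariant test team on $[K]$ gives loss at least $\delta$ to every $\delta N$-local policy with $N$ bits.
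\end{corollary}
\noindent\textbf{Proof.} Let (c$^*$) be (c) with the added requirement that the size be at most $\eps\log N$. If (c$^*$) fails, then for some $k,\eps$ alternative (ii) of Theorem \ref{gap} holds for infinitely many $N$. Hence (a) and (b) each imply (c$^*$), and the last assertion will follow from the equivalence.

Clearly (c$^*$) implies (c). Assume (c) and write $q=q_k(H_j)$. As in Lemma \ref{align}, an orbit of $H_j\wr\Alt(m_j)$ on $[k]^{\mc C_j}$ is determined by its type counts. There are at most $\binom{m_j+q}{q}\le(2e/\eps)^{\eps m_j}$ count vectors. Hence
\begin{equation}\label{count}
q_k(G_N)\le k^{\eps N}(2e/\eps)^{\eps N},
\end{equation}
and letting $\eps\to0$ gives (b).

Under (c$^*$), a diagonal argument gives $(k_N,\eps_N)$-exchangeable structures of size at most $\eps_N\log N$, with $k_N\to\infty$ and $\eps_N\to0$. Theorem \ref{suff} then gives (d). Finally, (d) implies (a).\hfill$\qed$\medskip

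For infinite compact spaces, as allowed in \cite{BSSBY}, there is no need to vary the alphabet. Let $\X$ and $\U$ be compact metric spaces of diameter at most $1$, and give $\X\times\U$ the maximum metric. In Assumption \ref{ass}, drop the bound on cardinalities, let $d$ be the sum of the agents' distances, and replace total variation by the Wasserstein distance $W_1$. The properties of $Q_t$ and $V_t$ and the identity (\ref{loss}) hold as before.

\begin{corollary}\label{compact}
Fix infinite compact spaces $\X,\U$ and fix $T,\beta,L$. If Corollary \ref{equiv}(b) holds, then $o(\log N)$-local policies with $o(N)$ bits are asymptotically optimal. If it fails, there is $\delta>0$ such that, for infinitely many $N$, some $G_N$-invariant team on these spaces gives loss at least $\delta$ to every $\delta N$-local policy with $N$ bits.
\end{corollary}
\noindent\textbf{Proof.} Assume (b). We may take $T<\infty$. Choose $\eps$-nets of $\X$ and $\U$ with at most $k$ points, and a $(k^2,\eps)$-exchangeable structure of size at most $\eps\log N$. The coordinator broadcasts the type counts of the states rounded to the net. By the count leading to (\ref{count}), this takes at most $\eps N\log_2(2e/\eps)$ bits.

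All agents form the same joint state $\bar x$ in the net with these counts, and round an optimal action at $\bar x$ to obtain $\bar u$. Each subteam applies the copy rule to its rounded states. Lemmas \ref{align} and \ref{copy} bound each term of (\ref{loss}) by an absolute constant times $\Lambda\sqrt\eps$. Now let $\eps\to0$ slowly.

If (b) fails, take the test teams of Corollary \ref{equiv}, with costs $c$. Identify $[K]$ with $\rho$-separated subsets of $\X$ and $\U$, for some $\rho>0$. Keep the law of the states, and let the new cost be $N^{-1}$ times the distance to the zero set of $c$. The centralized value is still $0$. The new cost is at least $\rho/2$ times the value of $c$ after each action is rounded to a nearest point of $[K]$. Rounding preserves locality, so the lower bound persists.\hfill$\qed$\medskip

We close with three examples on finite alphabets. Note first that $q_k(G)\ge k^N/|G|$, so (b) fails whenever $|G_N|\le C^N$ along a subsequence.

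\smallskip\noindent\emph{Crews.} Let $N=rm$, and let $G_N=\Sym(m)$ permute $m$ crews, each made of $r$ agents with distinct roles. If $r=o(\log N)$, then by Theorem \ref{suff} it suffices to observe one's own crew. It does not suffice to read $r/2$ states: summing the penalty of Lemma \ref{hard} with $M=1$ over the crews gives loss at least $1/20$. Thus every order of growth below $\log N$ occurs, and the size bound in (d) cannot be improved. If instead $r\ge c\log N$ for a constant $c>0$, then $|G_N|\le e^{N/c}$. The demand jumps to $\Omega(N)$, although the crews may still be of logarithmic size.

\smallskip\noindent\emph{Arrays.} Let the agents form an $a\times b$ array, $a\le b$, whose rows and columns can be permuted separately. If $a=o(\log b)$, the $b$ columns are exchangeable subteams and (c) holds. If $a\ge c\log b$, then $|G_N|\le(b!)^2\le e^{2N/c}$ and the demand is linear.

\smallskip\noindent\emph{Lattices and primitive groups.} The translation group of a ring or torus has order $N$. A primitive group not containing $\Alt(N)$ has order $e^{o(N)}$, by the bound recalled in Appendix A. The demand is linear for all these groups, even though they act transitively on the agents.

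\section{Conclusion}
We have characterized the permutation symmetries which guarantee that local policies are nearly optimal for Lipschitz teams. They are those which make most of the population cluster-exchangeable at the level of subteams. The size of the subteams governs the number of observations needed. Over all alphabets, that number is either sublogarithmic or, along a subsequence, linear.

The results have two limitations. The alphabets in the lower bounds are very large, and we do not classify groups for a single finite alphabet. The lower bounds also range over all invariant Lipschitz costs, so a particular form of interaction, such as graphon coupling, may need less information than its symmetry alone guarantees.

\appendix
\section{Proof of Theorem \ref{nested}}
We use three known facts. The first is Mar\'oti's bound \cite[Corollary 1.1]{Mar}, which relies on the classification of finite simple groups: a primitive group of degree $t$ not containing $\Alt(t)$ has order less than $50t^{\sqrt t}$. The other two are standard \cite{DM}. For $t\ge7$, every automorphism of $\Alt(t)$ is conjugation by a unique element of $\Sym(t)$. If a finite group maps onto several nonabelian simple groups with pairwise distinct kernels, then it maps onto their direct product.

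Put $\psi(y)=\max\big(0,(S/2)^{-1/3}-y^{-1/3}\big)$ and $\Phi(G)=\sum_O|O|\,\psi(|O|)$, summed over the orbits of $G$. Then $\Phi(G)\le2nS^{-1/3}$. Since $\psi$ is nondecreasing, refining the orbits does not increase $\Phi$.

Call an orbit \emph{large} if it has more than $S$ points. Cutting a large orbit $O$ into pieces of at most half its size lowers $\Phi$ by at least $(2^{1/3}-1)|O|^{2/3}$. By subadditivity, doing so to every orbit in a union $\Delta$ of large orbits lowers $\Phi$ by at least
\begin{equation}\label{drop}
|\Delta|^{2/3}/4.
\end{equation}
We prove the theorem with the bound $\log[G:G\cap W]\le\kappa_0\Phi(G)$, for a large absolute constant $\kappa_0$, by induction on $n+|G|$. Suppose a proper subgroup $G'$ satisfies $\log[G:G']\le\kappa_0(\Phi(G)-\Phi(G'))$. Then the nested group for $G'$ also serves for $G$, and we say that $G$ \emph{reduces} to $G'$.

\smallskip\noindent\emph{Step 1: the actions on blocks are alternating or symmetric.} On each large orbit $O$ choose a system of $t\ge2$ maximal blocks, possibly singletons, so that $G$ permutes them primitively. Suppose $t\le8$ or the action does not contain $\Alt(t)$. Then the logarithm of the index of its kernel is at most an absolute constant times $|O|^{2/3}$. By (\ref{drop}), $G$ reduces to this kernel. We may therefore assume that, for every large orbit, $t\ge9$ and $[G,G]$ induces $\Alt(t)$ on the blocks.

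\smallskip\noindent\emph{Step 2: merging blocks.} Put two large orbits in the same \emph{class} if these actions of $[G,G]$ have the same kernel. There is then a unique $[G,G]$-equivariant bijection between their block systems. Its conjugate by any element of $G$ is again $[G,G]$-equivariant, so by uniqueness it is $G$-equivariant. Merging corresponding blocks, we partition the union $\Delta$ of a class into $m$ sets of a common size $r$, which $G$ permutes. We call these sets \emph{cells}.

If $m\le4r$, then $m^2\le4|\Delta|$, so $\log m!$ is at most an absolute constant times $|\Delta|^{2/3}$. In that case $G$ reduces to the kernel of its action on these cells. We may therefore assume $m>4r$ in every class.

If no class has $m>4S$, then every orbit has at most $4S^2$ points, and we take $W=G$ as a single core group. Otherwise, let $\Delta,m,r$ refer to a class with the largest $m$.

\smallskip\noindent\emph{Step 3: lifting $\Alt(m)$.} Choose a prime $p$ with $m/4<p\le m/2$. It is odd, and it exceeds both $S$ and the size of every cell in every class. Let $\tau$ be a $p$-cycle on the cells of $\Delta$. By the third fact above, some element of $[G,G]$ induces $\tau$ and preserves every cell of the other classes. A suitable power of it has $p$-power order and still induces $\tau$. This power acts trivially on every invariant set with fewer than $p$ points. Its support is therefore exactly the union of the $p$ cells of $\tau$. Call it a \emph{clean lift}.

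Take clean lifts $g,h$ of two $p$-cycles which share exactly one cell $B$. Let $\vartheta$ be the involution exchanging $\omega$ and $g\omega$ for each $\omega\in B$. It agrees with $g$ on the support of $h$, so
\[
s:=ghg^{-1}h^{-1}=\vartheta\cdot h\vartheta h^{-1}.
\]
The second factor exchanges $h\omega$ and $g\omega$. Hence $s$ is a product of $3$-cycles on the sets $\{\omega,g\omega,h\omega\}$, $\omega\in B$.

Number the cells so that $s$ induces $(1\,2\,3)$, and put $s_3=s$. For $a\ge4$, let $s_a$ be the conjugate of $s$ by a clean lift which avoids cells $1,2$ and sends cell $3$ to cell $a$. All the $s_a$ have order $3$ and agree on cell $1$, which we call $\Omega_1$. For $\omega\in\Omega_1$, label the points $\omega$, $s\omega$ and $s_a^2\omega$ by $(\omega,1)$, $(\omega,2)$ and $(\omega,a)$. This identifies $\Delta$ with $\Omega_1\times[m]$, and $s_a$ acts as $(1\,2\,a)$ on the second coordinate. The $s_a$ therefore generate a subgroup $\Alt(m)\le G$ which acts on the second coordinate and fixes everything outside $\Delta$.

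\smallskip\noindent\emph{Step 4: separating $\Delta$ from the rest.} Let $G_1$ consist of the elements of $G$ which preserve every cell of $\Delta$ and fix the last two cells pointwise. Then $[G:G_1]\le m!\,(r!)^2$. Let $H\le\Sym(\Omega_1)$ be the group that $G_1$ induces on cell $1$. Since $\Alt(m-2)$ normalizes $G_1$, every element of $G_1$ acts on every cell of $\Delta$ by an element of $H$.

Let $g\in G_1$ act as $h$ on cell $1$, and let $\sigma=(1,m-1,m)\in\Alt(m)$. Then $\sigma g\sigma^{-1}g^{-1}$ acts as $h^{-1}$ on cell $1$, as $h$ on cell $m-1$, and trivially on all other points. By conjugation, $G$ contains such an element for every $h\in H$ and every ordered pair of cells. Commutators of such elements for the pairs $(1,2)$ and $(1,3)$ generate $[H,H]$ on cell $1$ alone. Hence
\begin{equation}\label{in1}
[H,H]\wr\Alt(m)\le G.
\end{equation}

Let $G_2$ consist of the elements of $G$ whose restriction to $\Delta$ lies in $H\wr\Alt(m)$. It contains $G_1$ and $\Alt(m)$, which intersect trivially, so $[G:G_2]\le2(r!)^2$. Let $P$ be the group that $G_2$ induces outside $\Delta$. After multiplying by an element of $\Alt(m)$, each element of $P$ is induced by an element of $G_2$ whose restriction to $\Delta$ lies in $H^m$. Taking commutators and using (\ref{in1}) gives
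\begin{equation}\label{in2}
[P,P]\le G.
\end{equation}

By induction, take nested groups $W_1$ for $H$ and $W_2$ for $P$. Then $W=(W_1\wr\Alt(m))\times W_2$ is nested of scale $S$. Since $W_1^\circ$ and $W_2^\circ$ are perfect, they lie in $[H,H]$ and $[P,P]$ respectively. So (\ref{in1}) and (\ref{in2}) give $W^\circ\le G$. Since $G_2\le(H\wr\Alt(m))\times P$,
\begin{align*}
\log[G:G\cap W]&\le\log\big(2(r!)^2\big)+m\log[H:H\cap W_1]+\log[P:P\cap W_2]\\
&\le\log\big(2(r!)^2\big)+\kappa_0\,\Phi(H^m\times P).
\end{align*}
The orbits of $H^m\times P$ refine those of $G$, and they cut each orbit in $\Delta$ into pieces of at most half its size. By (\ref{drop}), $\Phi(H^m\times P)\le\Phi(G)-|\Delta|^{2/3}/4$. Finally $r^2\le|\Delta|$, so $\log(2(r!)^2)\le\kappa_0|\Delta|^{2/3}/4$ if $\kappa_0$ is large enough. This completes the induction, and the theorem holds with $\kappa=2\kappa_0$.\hfill$\qed$

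\end{document}
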